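# Sampling a Tensor Once: Nearly Optimal Sample Complexity for the Canonical Polyadic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how often a tensor of fixed order must be accessed to find a near-best rank-$R$ canonical polyadic decomposition (CPD). A *probe* contracts all modes but one with random sign vectors. We prove that $\tilde O(4^NR/\epsilon^2)$ nonadaptive probes of an arbitrary order-$N$ tensor determine a rank-$R$ approximation within a factor $1+\epsilon$ of the optimum, up to an additive term that is exponentially cheap to reduce. The same probes determine a surrogate tensor that solves every alternating least squares (ALS) subproblem to this accuracy, simultaneously for all factor matrices. No coherence, conditioning or uniqueness is assumed, and $R$ may exceed every mode dimension. At least $R/2$ contractions are necessary, even if chosen adaptively. For unmixed fibers sampled by squared norm, we prove that $\tilde O(N^3/\lambda^2)$ fibers determine a tensor up to $\lambda$ times its Frobenius norm in the spectral norm, which is optimal in $\lambda$ up to logarithms. These results concern access to the tensor: our decoders come from a minimax argument and are not claimed to be efficient.

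## I. Introduction

The CPD approximates a target tensor $\mathcal T\in\mathbb R^{n_1\times\dots\times n_N}$ by a sum of $R$ rank-one tensors, stored in factor matrices $\mathbf F_k\in\mathbb R^{n_k\times R}$. The ALS algorithm cycles through the problems
$$\min_{\mathbf F}\ \|\mathbf W_k\mathbf F^T-\mathbf T_k^T\|^2, \tag{1}$$
where $\mathbf T_k$ is the mode-$k$ unfolding and $\mathbf W_k$ is the Khatri–Rao product (KRP) of the other factors. Randomized ALS keeps a few rows of (1), that is, a few fibers of $\mathcal T$ [2–4]. About $R/\epsilon$ rows suffice, up to logarithms, but they must be redrawn whenever $\mathbf W_k$ changes.

Fakih, Grigori and Pierce [1] proposed to select the fibers once, using only the target, and then to discard the target. Their experiments support this proposal. Their theorem, however, treats one subproblem whose KRP is independent of the sample. It assumes that $\mathcal T$ has exact rank $R$, and its sample size contains a coherence ratio $\gamma$ that can be arbitrarily large. It also uses the leverage scores of the exact KRP, which the unfolding no longer provides when $R>n_k$.

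This leaves open the question behind the proposal: *does one sample of about $R$ vectors per mode contain enough information for the whole CPD problem?* Such a sample holds about as many numbers as the factor matrices do. Methods based on a Tucker core need much more. For an $n\times n\times n$ tensor they use order $\min(n,R)^2$ vectors, which is the entire tensor once $R\ge n$.

We answer the question affirmatively for every tensor and every rank, provided the fibers are randomly mixed. Theorem IV.6 shows that, for fixed order and accuracy, $\tilde O(R)$ probes determine both a near-optimal CPD and near-optimal solutions of all problems (1). Theorem IV.8 treats unmixed fibers, with additive error and polynomial dependence on $N$. Section V gives matching lower bounds.

The usual embedding argument cannot prove the first result, because a sample of this size can annihilate nonzero rank-$R$ tensors. We instead take the target to be random and show that a near-optimal approximation can be repeatedly replaced by an almost equally good one whose information about the target obeys half the previous bound. Each replacement costs $\tilde O(R)$ probes. After logarithmically many replacements, the approximation can be generated from the probes alone.

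## II. Preliminaries

Tensors are calligraphic and matrices are bold. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and assume $N\ge2$ and $n=\max_kn_k\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked.

### A. Tensor Operations and Norms

The unfolding $\mathbf T_k$ has size $n_k\times m_k$, where $m_k=\prod_{j\ne k}n_j$. Its columns are the mode-$k$ fibers. An *action* is a product $\mathbf T_k\omega$ with $\omega$ a Kronecker product of $N-1$ vectors. Fibers are special actions. The spectral norm is
$$\|\mathcal T\|_\sigma=\max_{\|a_1\|,\dots,\|a_N\|\le1}\langle\mathcal T,a_1\circ\dots\circ a_N\rangle .$$
Its dual is the nuclear norm $\|\cdot\|_*$, whose unit ball is the convex hull of these rank-one tensors. Rank always means CP rank, and
$$\mathrm{OPT}=\inf_{\operatorname{rank}\mathcal X\le R}\|\mathcal T-\mathcal X\|^2 .$$
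The infimum need not be attained.

### B. Alternating Least Squares with a Surrogate

Let $\mathbf W$ be a KRP with $R$ columns, and let $\mathbf P$ be the orthogonal projector onto its range. If $\hat{\mathbf F}$ solves (1) with a surrogate $\hat{\mathcal T}$ in place of $\mathcal T$, then
$$\|\mathbf W\hat{\mathbf F}^T-\mathbf T_k^T\|^2=\min_{\mathbf F}\|\mathbf W\mathbf F^T-\mathbf T_k^T\|^2+\|(\mathbf T_k-\hat{\mathbf T}_k)\mathbf P\|^2. \tag{2}$$

### C. Information and Replicas

We use the chain rule and the data processing inequality for mutual information $I$, and write $\mathrm{KL}$ for relative entropy [21]. A *replica of $X$ given $Z$* is a variable $X'$ drawn from the conditional law of $X$ given $Z$, using fresh randomness. Thus $(X',Z)$ and $(X,Z)$ have the same law. We call $g$ *subgaussian* if $\mathbb Ee^{cg^2}\le2$ for an absolute constant $c$.

We need four standard facts.

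**(F1)** Any $q$ real polynomials of degree at most $\Delta$ in $D$ variables realize at most $(8e\Delta q)^D$ sign patterns in $\{-,0,+\}^q$ [20].

**(F2)** If $\|a\|^2\le A$ and $z$ is an independent standard Gaussian vector, then $I(a;a+\beta^{-1/2}z)\le\beta A/2$ [21].

**(F3)** If $\mathbf G$ has $d$ rows and independent uniform entries $\pm d^{-1/2}$, then for unit vectors $u,x$, Bernstein's inequality [22] gives
$$\Pr\big(|\langle\mathbf Gu,\mathbf Gx\rangle-\langle u,x\rangle|>t\big)\le2e^{-cd\min(t,t^2)}.$$

**(F4)** The median of means estimates the mean of a variable of variance at most $v$ within $t$, with failure probability $\delta\le1/2$, from $C(1+v/t^2)\log(1/\delta)$ independent copies [22].

### D. Earlier Work

Tensor CUR and related methods summarize a tensor by bases and a core [5,6]. A generic rank-$R$ tensor with equal mode dimensions needs a core with $\min(n,R)^N$ entries, and reading it takes $\min(n,R)^{N-1}$ actions. A tensor train of rank $r$ can be built from $O(\lceil r/n\rceil Nr^2)$ adaptive actions [7]. A given tensor can also be compressed to a tree network that approximately preserves inner products with all low-rank networks [8]. Covering bounds show that $\tilde O(nR)$ scalar measurements suffice at fixed order [9], but do not exploit the $n$ numbers returned by each action. Efficient recovery from few fibers is known for low-rank tensors under genericity or incoherence conditions [10,11]. In the spectral norm, squared-norm sampling of $\tilde O(\lambda^{-2})$ rows captures the dominant subspace of a matrix [13], while entrywise tensor sparsification keeps $\tilde O(n^{N/2}\lambda^{-2})$ entries [14].

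The closest idea to ours is due to Amsel et al. [12]. They approximate a matrix from a finite family $\mathcal F$ with $\tilde O(\sqrt{\log|\mathcal F|})$ adaptive products, counting queries rather than time. They observe that an uninformative query can be simulated from a short sketch, and Lemma IV.4 builds on that observation.

Several other ingredients are borrowed. Choosing a stopping point by the chain rule comes from correlation rounding [15], and passing from Bayesian information bounds to worst-case bounds comes from bandit theory [16]. Proposition IV.7 combines chaining of mutual information [17] with Gaussian observations as in [18]. Phase 2 below is the greedy procedure of Frieze and Kannan [19].

## III. Sample-Once Method

### A. Two Sampling Schemes

A sample is a triple $O=(k,\omega,u)$ with $k$ uniform in $\{1,\dots,N\}$. Samples are drawn independently by one of two rules.

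1. **Probe sampling.** The vector $\omega$ is a Kronecker product of independent uniform sign vectors, one for each mode $j\ne k$, and $u=\mathbf T_k\omega$.
2. **Fiber sampling.** Normalize $\|\mathcal T\|=1$. Choose column $t_j$ of $\mathbf T_k$ with probability $\|t_j\|^2$, and set $\omega=e_j$ and $u=t_j/\|t_j\|^2$.

Both rules satisfy $\mathbb E[u\omega^T\mid k]=\mathbf T_k$. For a sign vector $\sigma$, expansion gives $\mathbb E\|\mathbf A\sigma\|^4\le3\|\mathbf A\|^4$. Applying this one mode at a time shows that probes satisfy
$$\mathbb E\|\mathbf T_k\omega\|^2=\|\mathcal T\|^2,\qquad\mathbb E\|\mathbf T_k\omega\|^4\le3^{N-1}\|\mathcal T\|^4. \tag{3}$$

Our basic decoders receive samples of a tensor of norm at most one, and round them to a finite set. For small $\zeta>0$, put $\tilde u=0$ if $\|u\|>1/\zeta$. Otherwise round each coordinate toward zero to a multiple of $\zeta$. Since $\mathbb E\|u\|^2\le n^N$ under both rules,
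$$\|\tilde u\|\le\|u\|,\qquad\mathbb E\|u-\tilde u\|\le\zeta(\sqrt n+n^N).$$
Below, $o(1)$ denotes a rounding error that tends to zero with $\zeta$, uniformly over tensors and priors. No sample size depends on $\zeta$.

### B. Decoding the Probes

A stored probe of $\mathcal T$ gives a probe of $\mathcal T-\mathcal B$ for any known $\mathcal B$. Each estimate or search in the following algorithm uses a previously unused part of the stored sample.

> **Algorithm 1**
>
> **Sampling.** Draw $s$ probes and discard $\mathcal T$.
>
> **Phase 1.** Start from $\mathcal B=0$. Repeatedly estimate $\|\mathcal T-\mathcal B\|$, and replace $\mathcal B$ by a rank-$R$ tensor whose squared error is at most $\mathrm{OPT}+\frac\epsilon2\|\mathcal T-\mathcal B\|^2$. Call the result $\hat{\mathcal X}$.
>
> **Phase 2.** Start from $\hat{\mathcal T}=\hat{\mathcal X}$. While a rank-$2R$ tensor is noticeably correlated with $\mathcal T-\hat{\mathcal T}$, add a small multiple of it to $\hat{\mathcal T}$.
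>
> **Output.** The CPD $\hat{\mathcal X}$ and the surrogate $\hat{\mathcal T}$.

Proposition IV.5 supplies the searches in both phases.

### C. Cost of Sampling

The probes form one matricized-tensor-times-KRP product per mode, with $s$ columns in total. They cost $O(s\prod_kn_k)$ operations and $O(sNn)$ storage. Being linear in $\mathcal T$, they can be accumulated in one pass or obtained from $s$ calls to a matrix-free routine.

## IV. Theoretical Guarantees

### A. Probe Sampling

The first two lemmas serve both schemes.

**Lemma IV.1.** *Let $\mathsf P,\mathsf Q$ be laws on a finite set with $\mathrm{KL}(\mathsf P\|\mathsf Q)\le h<\infty$. Let $f=\alpha g$, where $\mathbb E_{\mathsf P}\alpha^2,\mathbb E_{\mathsf Q}\alpha^2\le A^2$ and $g$ is subgaussian under $\mathsf Q$. Then for every $b\ge2$,*
$$|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le CA\sqrt{h\log b+1/b}.$$

*Proof.* Rescale so that $\mathbb E_{\mathsf Q}e^{g^2}\le2$. Put
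$$p=d\mathsf P/d\mathsf Q,\qquad\phi=p\log p-p+1,\qquad D=(p-1)^2/(p+1).$$
Then $\phi\ge0$ and $\mathbb E_{\mathsf Q}\phi\le h$. Taylor's theorem gives $\phi\ge(p-1)^2/(2\max(p,1))$, so $D\le2\phi$. Also $D\le\max(p,1)$. By Cauchy–Schwarz,
$$|\mathbb E_{\mathsf Q}(p-1)\alpha g|^2\le\mathbb E_{\mathsf Q}[(p+1)\alpha^2]\,\mathbb E_{\mathsf Q}[Dg^2]\le2A^2\,\mathbb E_{\mathsf Q}[Dg^2].$$
Let $M=8+2\log b$. There are three cases.

- If $g^2\le M$, then $Dg^2\le2M\phi$.
- If $g^2>M$ and $p>e^{g^2/4}$, then $\log p>2$ and $Dg^2\le4p\log p\le8\phi$.
- Otherwise, $Dg^2\le g^2e^{g^2/4}\le2e^{g^2/2}\le2e^{g^2}/b$.

Hence $\mathbb E_{\mathsf Q}[Dg^2]\le2Mh+4/b$. ∎

**Lemma IV.2.** *Let each $\mathcal Y$ in a set $\Theta$ determine a law on a fixed finite set of observations. Let decoders map observations to a compact convex set in Euclidean space, with a loss that is continuous and convex in the output. Suppose that every finitely supported prior on $\Theta$ admits a decoder of average expected loss at most $v$. Then one decoder has expected loss at most $v$ for every $\mathcal Y\in\Theta$.*

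*Proof.* The decoders form a compact convex set, on which each expected loss $r_{\mathcal Y}$ is continuous and convex. By the minimax theorem, any finitely many of the closed sets $\{r_{\mathcal Y}\le v\}$ intersect. By compactness they all intersect. ∎

Taking a probability simplex as the output set covers randomized decoders with finitely many outputs.

Fix a batch size $b\ge2$. Let $\lfloor\mathcal X\rfloor$ be $\mathcal X$ with each entry rounded down to a multiple of $(bn^N)^{-1/2}$. Two tensors with mode dimensions at most $n$ and the same rounding are within distance $b^{-1/2}$. The next lemma is a version of the covering bound of [9].

**Lemma IV.3.** *Fix mode dimensions at most $d\le n$. Tensors of rank at most $R$ with entries in $[-n^{N/2},n^{N/2}]$ have at most $e^{dH}$ distinct roundings, where $H=CN^2R\log(nb)$.*

*Proof.* The entries are polynomials of degree $N$ in at most $NdR$ variables. The rounding is determined by comparing each entry with each grid point in the interval. There are at most $n^N(2n^N\sqrt b+1)$ comparisons. Apply (F1). ∎

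The point is that this entropy is linear in $d$, although the tensor has up to $d^N$ entries.

Now let $\mathcal Y$ be a finitely valued random tensor with $\|\mathcal Y\|\le1$. Let $O_1,O_2,\dots$ be its rounded probes, independent given $\mathcal Y$. Let $K$ be a finite set of tensors of rank at most $R$ and norm at most one.

A *state* is a pair $(S,\mathcal X)$, where $S$ is an initial segment of the probes of deterministic length and $\mathcal X$ is a random element of $K$. We require that, given $\mathcal Y$, the remaining probes are independent of $(S,\mathcal X)$. The *information* of the state is $I(\mathcal X;\mathcal Y\mid S)$.

**Lemma IV.4 (Halving).** *Let $1\le d\le n$, and let $(S,\mathcal X)$ have information at most $2dH$. There is a state $(S',\mathcal X')$ of information at most $dH$, using at most $b$ more probes, such that $\mathcal X'$ has the same law as $\mathcal X$ and*
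$$|\mathbb E\langle\mathcal Y,\mathcal X'-\mathcal X\rangle|\le\xi+o(1),\qquad\xi=CN3^{N/2}\sqrt{H\log b/b}.$$
*If the original information is at most $H$, the new information can be taken to be zero.*

*Proof.* **Step 1: make the next probe uninformative.** Given $S$, the next $b$ probes together have mutual information at most $2dH$ with $\mathcal X$, by data processing. By the chain rule, we can extend $S$ by fewer than $b$ probes to a segment $S'$ after which the next probe has conditional mutual information at most $2dH/b$ with $\mathcal X$. For a fresh mode-$k$ probe put $h_k=I(\mathcal X;\tilde u\mid\omega,S')$. Then
$$\frac1N\sum_kh_k\le\frac{2dH}b. \tag{4}$$

**Step 2: compress and resample.** Draw $G=(\mathbf G_1,\dots,\mathbf G_N)$ independently of everything else, where $\mathbf G_j$ is $d\times n_j$ with independent uniform entries $\pm d^{-1/2}$. Write $G\mathcal X$ for the result of applying $\mathbf G_j$ in every mode $j$. It has rank at most $R$ and entries bounded by $n^{N/2}$.

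Put $V=\lfloor G\mathcal X\rfloor$, and let $\mathcal X'$ be a replica of $\mathcal X$ given $(S',G,V)$. Then $(S',\mathcal X')$ is a state, and Lemma IV.3 gives
$$I(\mathcal X';\mathcal Y\mid S')\le I(G,V;\mathcal Y\mid S')=I(V;\mathcal Y\mid G,S')\le dH.$$
The triples $(S',G,\mathcal X')$ and $(S',G,\mathcal X)$ have the same law. In particular,
$$G\text{ is independent of }(S',\mathcal X'). \tag{5}$$
We have $\mathbb E\langle G\mathcal Y,G\mathcal X\rangle=\mathbb E\langle\mathcal Y,\mathcal X\rangle$ and $\mathbb E\|G\mathcal Y\|\le1$. Since $G\mathcal X'$ and $G\mathcal X$ have the same rounding,
$$|\mathbb E\langle G\mathcal Y,G\mathcal X'\rangle-\mathbb E\langle\mathcal Y,\mathcal X\rangle|\le b^{-1/2}. \tag{6}$$
It remains to remove $G$ from the first term. This needs an argument, because $G$ need not be independent of the pair $(\mathcal Y,\mathcal X')$.

**Step 3: remove one mode at a time.** Put $\mathbf M_j=\mathbf G_j^T\mathbf G_j$. Then
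$$\langle G\mathcal Y,G\mathcal X'\rangle-\langle\mathcal Y,\mathcal X'\rangle=\sum_k\big\langle\mathcal Y,(\mathbf M_1\otimes\dots\otimes\mathbf M_{k-1}\otimes(\mathbf M_k-\mathbf I)\otimes\mathbf I\otimes\dots\otimes\mathbf I)\mathcal X'\big\rangle. \tag{7}$$
Fix $k$. For $j<k$, let $\omega_j$ be $\sqrt d$ times a uniformly chosen row of $\mathbf G_j$. For $j>k$, let $\omega_j$ be a fresh sign vector. Their Kronecker product $\omega$ has the law of a probe vector and is independent of $(\mathcal Y,\mathcal X,S')$.

Put $u=\mathbf Y_k\omega$ and $x=\mathbf X'_k\omega$. Averaging over the row choices and fresh signs shows that the $k$th term of (7) has expectation $\mathbb Ef+o(1)$, where
$$f=\langle\mathbf G_k\tilde u,\mathbf G_kx\rangle-\langle\tilde u,x\rangle .$$

Let $\mathsf P$ be the law of $(S',\omega,G,\mathcal X',\tilde u)$. Let $\mathsf Q$ be the law obtained on replacing $\tilde u$ by its replica given $(S',\omega)$. The triple $(G,\omega,\mathcal X')$ is independent of $\mathcal Y$ given $(\mathcal X,S')$. Therefore
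$$\mathrm{KL}(\mathsf P\|\mathsf Q)=I(\tilde u;G,\mathcal X'\mid\omega,S')\le I(\tilde u;\mathcal X\mid\omega,S')=h_k.$$
The vector $\omega$ does not use $\mathbf G_k$. By (5), $\mathbf G_k$ is independent of $(S',\omega,\mathcal X')$. Under $\mathsf Q$ it is therefore independent of $(\tilde u,x)$, and $\mathbb E_{\mathsf Q}f=0$.

Write $f=\alpha g$ with
$$\alpha=d^{-1/2}\|\tilde u\|\,(\|x\|+\|\mathbf G_kx\|),$$
and $g=0$ when $\alpha=0$. The law of $\tilde u$ is the same under $\mathsf P$ and $\mathsf Q$, and so is the law of $(x,\mathbf G_k)$. By (5), $\omega$ is independent of $\mathcal X'$. Hence (3), the bound $\mathbb E\|\mathbf G_kx\|^4\le3\mathbb E\|x\|^4$, and Cauchy–Schwarz give $\mathbb E\alpha^2\le4\cdot3^N/d$ under both laws.

To see that $g$ is subgaussian under $\mathsf Q$, condition on nonzero $\tilde u,x$ and normalize them to unit length. For $t\le2$, (F3) gives $\mathsf Q(|g|>t\sqrt d)\le2e^{-cdt^2}$. For $t>2$, use $|g|\le\sqrt d\max(\|\mathbf G_k\tilde u\|,1)$. The event then forces $\|\mathbf G_k\tilde u\|^2-1>t^2/2$, and (F3) gives the same bound.

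Lemma IV.1 now yields
$$|\mathbb E_{\mathsf P}f|\le C3^{N/2}\sqrt{(h_k\log b+1/b)/d}.$$
Sum over $k$ using (4) and Cauchy–Schwarz. The factor $d$ cancels. Together with (6), this proves the first claim.

**Step 4: the last replacement.** Suppose the original information is at most $H$. Perform Step 1 with $d=1$, and choose $k$ with $h_k\le2H/b$. Let $\mathcal X'$ be a replica of $\mathcal X$ given $S'$ alone, so that the new information is zero.

For a fresh mode-$k$ probe, the law of $(S',\omega,\mathcal X,\tilde u)$ has relative entropy $h_k$ with respect to that of $(S',\omega,\mathcal X',\tilde u)$. Under both laws, $f=\langle\tilde u,\mathbf X_k\omega\rangle$ has second moment at most $3^{N-1}$. Its two means are $\mathbb E\langle\mathcal Y,\mathcal X\rangle+o(1)$ and $\mathbb E\langle\mathcal Y,\mathcal X'\rangle+o(1)$. Apply Lemma IV.1 with $g=1$. ∎

**Proposition IV.5.** *Let $K$ be as above, let $\psi:K\to\mathbb R$, and let $\theta,\delta\in(0,1/2]$. There is a decoder using*
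$$C\,4^NR\,\theta^{-2}\log^5(nR/\theta)\log(1/\delta)$$
*probes with the following property. For every fixed $\mathcal Y$ with $\|\mathcal Y\|\le1$, with probability at least $1-\delta$, its output maximizes $\Phi(\mathcal X)=\langle\mathcal Y,\mathcal X\rangle-\psi(\mathcal X)$ over $K$ within $\theta$.*

*Proof.* First give $\mathcal Y$ a finitely supported prior, and let $\mathcal X^*$ be a maximizer of $\Phi$. Let $\mathcal X$ be a replica of $\mathcal X^*$ given $\lfloor\mathcal X^*\rfloor$. Then $\|\mathcal X-\mathcal X^*\|\le b^{-1/2}$, and $(\emptyset,\mathcal X)$ has information at most $nH$.

Put $L=\lceil\log_2n\rceil$. Apply Lemma IV.4 with $d=2^{L-1},\dots,2,1$, and then apply its last assertion. The final tensor $\hat{\mathcal X}$ is independent of $\mathcal Y$ given at most $(L+1)b$ probes. It can therefore be generated from those probes.

Since $\hat{\mathcal X}$ has the law of $\mathcal X^*$, the expectations of $\psi$ cancel, and
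$$\mathbb E[\Phi(\mathcal X^*)-\Phi(\hat{\mathcal X})]\le(L+1)\xi+b^{-1/2}+o(1)\le CN^23^{N/2}\log n\,\log(nb)\sqrt{R/b}+o(1).$$
For $b=\lceil C4^NR\theta^{-2}\log^4(nR/\theta)\rceil$ with $C$ large, and for small $\zeta$, this is at most $\theta/8$. Lemma IV.2 gives one randomized decoder with the same bound for every fixed $\mathcal Y$.

By Markov's inequality, its optimality gap is at most $\theta/2$ with probability at least $3/4$. Run it $\lceil\log_2(2/\delta)\rceil$ times independently. Estimate each candidate's value within $\theta/4$ by applying (F4) to $\langle\mathbf Y_k\omega,\hat{\mathbf X}_k\omega\rangle$ on one common fresh batch. The variance is at most $3^{N-1}$ by (3). Return the candidate with the best estimate. ∎

**Theorem IV.6.** *Let $\epsilon,\delta,\eta\in(0,1/4]$ and $\Lambda=\log\frac{nR\log(1/\eta)}{\epsilon\delta}$. There is a decoder using*
$$s=C\,4^N\,\frac R{\epsilon^2}\,\Lambda^6\log\frac1\eta$$
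*nonadaptive probes that returns tensors $\hat{\mathcal X}$ and $\hat{\mathcal T}$. For every $\mathcal T$, put $E=\epsilon\,\mathrm{OPT}+\eta\|\mathcal T\|^2$. With probability at least $1-\delta$, all of the following hold.*

1. *$\hat{\mathcal X}$ has rank at most $R$, and $\|\mathcal T-\hat{\mathcal X}\|^2\le(1+\epsilon)\mathrm{OPT}+\eta\|\mathcal T\|^2$.*
2. *Every $\mathcal Z$ of rank at most $2R$ satisfies $|\langle\mathcal T-\hat{\mathcal T},\mathcal Z\rangle|\le\sqrt E\,\|\mathcal Z\|$.*
3. *For every mode $k$ and every KRP $\mathbf W$ with $R$ columns, any solution $\hat{\mathbf F}$ of the surrogate subproblem satisfies*
$$\|\mathbf W\hat{\mathbf F}^T-\mathbf T_k^T\|^2\le(1+\epsilon)\min_{\mathbf F}\|\mathbf W\mathbf F^T-\mathbf T_k^T\|^2+\eta\|\mathcal T\|^2.$$

*Proof.* We specify Algorithm 1. It makes $O(\log(1/\eta)+1/\epsilon)$ calls to (F4) and Proposition IV.5, each on unused probes. Divide $\delta$ equally among the calls, and suppose that all succeed.

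For a known $\mathcal B$, (3) and (F4) provide a power of two $\rho$ with
$$\|\mathcal T-\mathcal B\|\le\rho\le4\|\mathcal T-\mathcal B\|. \tag{8}$$
If the estimated residual is zero, we return $\mathcal B$ as both outputs.

**Phase 1.** Let $\mathcal B$ have rank at most $R$. Put $\mathcal Y=(\mathcal T-\mathcal B)/(2\rho)$ and $\theta=\epsilon/768$. Let $K$ be a finite $\theta$-net contained in
$$\Big\{\mathcal Z=\frac{\mathcal X-\mathcal B}{2\rho}:\ \operatorname{rank}\mathcal X\le R,\ \|\mathcal X-\mathcal B\|\le2\rho\Big\}.$$
Its elements have rank at most $2R$. The distance restriction excludes no approximation better than $\mathcal B$.

Take $\psi(\mathcal Z)=\|\mathcal Z\|^2/2$. Then $\Phi$ is $2$-Lipschitz on the unit ball, and
$$\|\mathcal T-\mathcal X\|^2=\|\mathcal T-\mathcal B\|^2-8\rho^2\Phi(\mathcal Z).$$
Proposition IV.5, with $2R$ in place of $R$, thus gives $\mathcal B'$ of rank at most $R$ with
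$$\|\mathcal T-\mathcal B'\|^2\le\mathrm{OPT}+24\theta\rho^2\le\mathrm{OPT}+\tfrac\epsilon2\|\mathcal T-\mathcal B\|^2.$$
Starting from zero and iterating $\lceil\log_2(1/\eta)\rceil$ times proves assertion 1.

**Phase 2.** Fix $\rho$ satisfying (8) for $\mathcal B=\hat{\mathcal X}$, and now put $\theta=\sqrt{\epsilon/128}$. Let $K$ be a finite $\theta/4$-net contained in the set of tensors of rank at most $2R$ and norm at most one. Start from $\hat{\mathcal T}=\hat{\mathcal X}$.

With $\mathcal Y=(\mathcal T-\hat{\mathcal T})/\rho$, find $\mathcal Z\in K$ maximizing $\langle\mathcal Y,\mathcal Z\rangle$ within $\theta/4$, and estimate this inner product within $\theta/4$. Stop if the estimate is at most $\theta$. Otherwise add $\rho\theta\mathcal Z/2$ to $\hat{\mathcal T}$ and repeat.

Each update lowers $\|\mathcal Y\|^2$ by at least $3\theta^2/4-\theta^2/4=\theta^2/2$. Hence $\|\mathcal Y\|\le1$ throughout, and there are at most $2/\theta^2$ updates. At termination, every unit tensor $\mathcal Z$ of rank at most $2R$ satisfies
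$$\langle\mathcal T-\hat{\mathcal T},\mathcal Z\rangle^2\le(2\theta\rho)^2\le\tfrac\epsilon2\|\mathcal T-\hat{\mathcal X}\|^2\le E.$$
This proves assertion 2.

The matrix $(\mathbf T_k-\hat{\mathbf T}_k)\mathbf P$ has the form $\mathbf F\mathbf W^T$, so it unfolds a tensor of rank at most $R$. Taking this tensor as $\mathcal Z$ bounds the last term of (2) by $E$. The minimum in (2) is at least $\mathrm{OPT}$, which proves assertion 3.

Phase 1 makes $O(\log(1/\eta))$ searches of size $O(4^NR\epsilon^{-2}\Lambda^6)$. Phase 2 makes $O(1/\epsilon)$ searches of size $O(4^NR\epsilon^{-1}\Lambda^6)$. The mean estimates cost no more than the searches. ∎

Assertion 3 covers every iterate of ALS run on $\hat{\mathcal T}$, for any initialization and any number of sweeps. Moreover, the true error cannot drift upward across sweeps. If $\mathcal X'$ is any later iterate than $\mathcal X$, then $\|\hat{\mathcal T}-\mathcal X'\|\le\|\hat{\mathcal T}-\mathcal X\|$. Assertion 2 gives
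$$\|\mathcal T-\mathcal X'\|^2-\|\mathcal T-\mathcal X\|^2\le2\sqrt E\,\|\mathcal X-\mathcal X'\|,$$
and the triangle inequality then gives $\|\mathcal T-\mathcal X'\|\le\|\mathcal T-\mathcal X\|+2\sqrt E$.

### B. Fiber Sampling

Step 3 of Lemma IV.4 used that a fiber of a mixed tensor is a probe of the original tensor. For unmixed fibers we instead reveal one rank-one component through Gaussian noise.

**Proposition IV.7.** *Let $\mathcal Y$ be a finitely valued random tensor of norm one, and let $\mathcal X$ be a function of $\mathcal Y$ with $\|\mathcal X\|_*\le\nu$. Let $S_t$ be the first $t$ rounded fiber samples. For every integer $b\ge2$ there is $t<b$ with*
$$\mathbb E\langle\mathcal Y-\mathbb E[\mathcal Y\mid S_t],\mathcal X\rangle\le\nu(\mu+o(1)),\qquad\mu=C\,(N\log(nb))^{3/2}/\sqrt b.$$

*Proof.* For $a=(a_1,\dots,a_N)$ write $x(a)=a_1\circ\dots\circ a_N$. Choose a finitely valued random $a$, independent of the samples given $\mathcal Y$, with $\|a_k\|\le1$ and $\nu\,\mathbb E[x(a)\mid\mathcal Y]=\mathcal X$. Put $\bar{\mathcal Y}_t=\mathbb E[\mathcal Y\mid S_t]$. It suffices to bound the average of $\mathbb E\langle\mathcal Y-\bar{\mathcal Y}_t,x(a)\rangle$ over $0\le t<b$ by $\mu+o(1)$.

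Let $L=\lceil\log_2(nb)\rceil$. For $0\le\ell\le L$ put $V^\ell=a+2^{-\ell/2}z^\ell$, with independent standard Gaussian vectors $z^\ell$. For fixed $t$, let $a^\ell$ be a replica of $a$ given $(S_t,V^\ell)$. Set $a^{-1}=V^{-1}=0$.

By the replica property, $\tilde z^\ell=2^{\ell/2}(V^\ell-a^\ell)$ is standard Gaussian and independent of $S_t$, as is $z^\ell$. Also
$$a^\ell-a=2^{-\ell/2}(z^\ell-\tilde z^\ell). \tag{9}$$
It follows that $\mathbb E\|x(a)-x(a^L)\|\le2N/\sqrt b$. Since $\|\mathcal Y-\bar{\mathcal Y}_t\|\le2$, it remains to treat the increments $x(a^\ell)-x(a^{\ell-1})$.

Changing one factor at a time writes an increment as a sum of $N$ tensors. The $k$th has mode-$k$ unfolding $(a_k^\ell-a_k^{\ell-1})w_k^T$, where $\|w_k\|\le1$ and $w_k$ is a function of $U=(a^\ell,a^{\ell-1})$. For a sample $O=(k,\omega,\tilde u)$ define
$$f=N\langle\omega,w_k\rangle\langle\tilde u,a_k^\ell-a_k^{\ell-1}\rangle.$$
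Let $\mathsf P$ be the law of $(S_t,U,O_{t+1})$. Let $\mathsf Q$ be the law obtained by drawing the last sample from a replica of $\mathcal Y$ given $S_t$. Unbiasedness gives
$$\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f=\mathbb E\langle\mathcal Y-\bar{\mathcal Y}_t,x(a^\ell)-x(a^{\ell-1})\rangle+o(1).$$
By data processing, $\mathrm{KL}(\mathsf P\|\mathsf Q)\le h_t:=I(V^\ell,V^{\ell-1};O_{t+1}\mid S_t)$. The chain rule and (F2) give
$$\sum_{t<b}h_t=I(V^\ell,V^{\ell-1};S_b)\le I(V^\ell,V^{\ell-1};a)\le N2^\ell.$$

Write $f=\alpha g$, where
$$\alpha=N2^{-\ell/2}\langle\omega,w_k\rangle\|\tilde u\|,\qquad g=2^{\ell/2}\big\langle\tilde u/\|\tilde u\|,\,a_k^\ell-a_k^{\ell-1}\big\rangle,$$
and $g=0$ if $\tilde u=0$. For any unit tensor and fixed $w$, fiber sampling in mode $k$ satisfies $\mathbb E[\langle\omega,w\rangle^2\|u\|^2]\le\|w\|^2$. Hence $\mathbb E\alpha^2\le N^22^{-\ell}$ under both laws.

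Under $\mathsf Q$, the sample is independent of $U$ given $S_t$. Condition on $S_t$ and the sample. For $\ell\ge1$, (9) shows that $g$ is distributed as a sum of four possibly dependent centered Gaussians, each of variance at most two. For $\ell=0$ we have $|g|\le1$. In either case $g$ is subgaussian.

By Lemma IV.1 and concavity of the square root, each increment contributes at most $CN^{3/2}\sqrt{\log b/b}+o(1)$ on average over $t$. Summing over the $L+1$ increments completes the proof. ∎

**Theorem IV.8.** *Let $\lambda,\delta\in(0,1/2]$. There is a decoder which, for every $\mathcal T\neq0$, receives $\|\mathcal T\|$ and*
$$s=CN^3\lambda^{-2}\log^8(nN/\lambda)\log(1/\delta)$$
*fiber samples, and returns $\hat{\mathcal T}$ with $\|\mathcal T-\hat{\mathcal T}\|_\sigma\le\lambda\|\mathcal T\|$ with probability at least $1-\delta$.*

*Proof.* Normalize $\|\mathcal T\|=1$. Let $\operatorname{dist}_r$ denote Frobenius distance to the spectral ball of radius $r$. Fix $\mathcal B$, $r\ge0$, $\tau>0$ and $\varphi\in(0,1]$. We claim that some decoder $\hat{\mathcal X}$ using $b$ samples satisfies, for all unit $\mathcal Y$,
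$$\operatorname{dist}_r(\mathcal Y-\mathcal B)^2\le\varphi\quad\Longrightarrow\quad\mathbb E\operatorname{dist}_{r+\tau}(\mathcal Y-\mathcal B-\hat{\mathcal X})^2\le\mu\varphi/\tau. \tag{10}$$
By Lemma IV.2, with outputs in the Frobenius unit ball, it suffices to treat a finitely supported prior on tensors satisfying the hypothesis.

Write $\mathcal Y-\mathcal B=\mathcal A+\mathcal X$, where $\mathcal A$ is the nearest point of the spectral ball of radius $r+\tau$. Then $\mathcal A$ maximizes $\langle\cdot,\mathcal X\rangle$ over that ball, so
$$\|\mathcal X\|^2+(r+\tau)\|\mathcal X\|_*=\langle\mathcal Y-\mathcal B,\mathcal X\rangle\le r\|\mathcal X\|_*+\sqrt\varphi\,\|\mathcal X\|.$$
Thus $\|\mathcal X\|\le1$ and $\|\mathcal X\|_*\le\varphi/(4\tau)$.

For a second tensor $\mathcal Y'$, the same maximality gives $\langle\mathcal A-\mathcal A',\mathcal X-\mathcal X'\rangle\ge0$. Hence $\|\mathcal X-\mathcal X'\|^2\le\langle\mathcal Y-\mathcal Y',\mathcal X-\mathcal X'\rangle$. Take $t$ from Proposition IV.7, let $\mathcal Y'$ be a replica given $S_t$, and put $\hat{\mathcal X}=\mathbb E[\mathcal X\mid S_t]$. Taking expectations gives, for small $\zeta$,
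$$\mathbb E\|\mathcal X-\hat{\mathcal X}\|^2\le\mathbb E\langle\mathcal Y-\bar{\mathcal Y}_t,\mathcal X\rangle\le\mu\varphi/\tau.$$
The distance in (10) is at most $\|\mathcal X-\hat{\mathcal X}\|$, which proves the claim.

Now let $J=\lceil2\log_2(6/\lambda)\rceil$ and $\tau=8J\mu$. Start from $\mathcal B=0$. For $i=0,\dots,J-1$, apply (10) to unused samples with $r=i\tau$ and $\varphi=2^{-i}$, and add the output to $\mathcal B$. By Markov's inequality, each stage fails to establish the next hypothesis with probability at most $1/(4J)$. With probability at least $3/4$ we therefore end with
$$\|\mathcal T-\mathcal B\|_\sigma\le8J^2\mu+\lambda/6.$$
This is at most $\lambda/3$ for $b=\lceil CN^3\lambda^{-2}\log^7(nN/\lambda)\rceil$.

Repeat the construction $C\log(1/\delta)$ times. Return an output within spectral distance $2\lambda/3$ of more than half of the outputs. When a majority succeed, such an output exists and has error at most $\lambda$. ∎

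If a KRP $\mathbf W$ has unit columns and $\sigma_{\min}^2(\mathbf W)\ge1/\kappa$, the last term of (2) is at most
$$\kappa\|(\mathbf T_k-\hat{\mathbf T}_k)\mathbf W\|^2\le\kappa R\,\|\mathcal T-\hat{\mathcal T}\|_\sigma^2 .$$
Thus one sample of $\tilde O(N^3\kappa R/\epsilon)$ fibers solves all such subproblems with additive error $\epsilon\|\mathcal T\|^2$, whatever their coherence.

## V. Lower Bounds and Examples

In this section all mode dimensions equal $n$.

### A. Optimality of the Sample Sizes

**Proposition V.1.**

1. *Let $R\le n^{N-1}$. Any algorithm using at most $R/2$ adaptive actions has, on some tensor $\mathcal T$ of rank at most $R$, squared error above $\|\mathcal T\|^2/8$ with probability at least $1-2e^{-cnR}$.*
2. *Let $1\le q=\lfloor1/(4\lambda^2)\rfloor\le n^{N-1}$. Any algorithm reading fewer than $q$ fibers has, on some unit tensor, spectral error above $\lambda$ with probability at least $1/2$, even if it knows all fiber norms.*

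*Proof.* For assertion 1, fill $R$ fixed mode-1 fibers with independent standard Gaussians and set all other entries to zero. The rank is at most $R$. The actions reveal at most $nR/2$ linear functionals. Conditional on them, the unobserved component is standard Gaussian in dimension at least $nR/2$. Except with probability $2e^{-cnR}$, the squared error exceeds $nR/4$ and $\|\mathcal T\|^2\le2nR$.

For assertion 2, put independent signs of size $q^{-1/2}\ge2\lambda$ at $q$ fixed positions with $\sum_ki_k\equiv0\pmod n$. Each fiber contains at most one such position, so some sign is unread. With probability at least $1/2$, its estimate is wrong by more than $\lambda$. The spectral norm dominates every entry. ∎

The first lower bound also applies to assertion 3 of Theorem IV.6, since the $R$ fixed positions define a KRP whose subproblem recovers $\mathcal T$.

### B. Three Examples

**The probes need not form an embedding.** Let $N=4$ and $q=\lfloor\sqrt R\rfloor\le n$, and suppose $s<qn$. Among matrices supported on $q$ rows there is a nonzero $\mathbf M$ with $\omega_1^T\mathbf M\omega_2=0$ for every probe in modes 3 and 4. Choose $\mathbf M'$ in the same way for the pairs $(\omega_3,\omega_4)$ in the other probes. The tensor $\mathbf M\circ\mathbf M'$ has rank at most $R$, and all its probes vanish. At $R=n$, injectivity thus needs order $n^{3/2}$ probes, whereas Theorem IV.6 uses $\tilde O(n)$. There is no conflict, because the theorem fixes the target before the probes are drawn.

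**Mixing matters for relative error when $R>n$.** For $n\ge3$ and $0<t\le1$, consider
$$\mathcal T_\pm=\sum_{i=1}^ne_i\circ e_i\circ e_i\pm t\,e_1\circ e_2\circ e_3.$$
Both tensors have rank at most $n+1$. They have the same fiber norms and the same unfolding leverage scores. Under either distribution, a sampled fiber distinguishes them with probability $O(t^2/n)$. Taking $\eta=t^2/(2n)$ shows that these rules need $\Omega(1/\eta)$ samples for assertion 1 of Theorem IV.6.

**Sign probes require exponential dependence on $N$.** A probe of $\pm(e_1+e_2)^{\circ N}$ is nonzero with probability $2^{1-N}$. Determining the sign therefore takes $\Omega(2^N)$ probes.

## VI. Conclusion and Future Work

For fixed order and accuracy, the number of actions needed for a near-best rank-$R$ CPD is $\tilde\Theta(R)$. The actions can all be drawn in advance, and the same sample serves every ALS subproblem. The sample-once goal of [1] is therefore attainable for arbitrary targets and ranks, as far as information is concerned. The proof of assertion 1 in Theorem IV.6 uses the CPD only through its parameter count after compression. It applies equally to tensor rings and other networks with one free index per node, with $R$ the largest product of bond dimensions at a node.

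Two limitations remain. First, we give no efficient decoder, and we do not prove that the sampled least squares iteration of [1] attains these bounds. Best CP approximation is NP-hard [23], but that alone does not rule out an efficient construction of the surrogate. Second, we do not know whether the logarithmic factors and the additive term can be removed from Theorem IV.6, or whether unmixed fibers admit a nearly linear bound free of $\kappa$.

## References

1. I. Fakih, L. Grigori, K. Pierce. Accelerating the canonical polyadic alternating least squares optimization via a randomized interpolative decomposition. arXiv:2607.22194.
2. C. Battaglino, G. Ballard, T. Kolda. A practical randomized CP tensor decomposition. *SIAM J. Matrix Anal. Appl.* 39 (2018).
3. B. Larsen, T. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM J. Matrix Anal. Appl.* 43 (2022).
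4. V. Bharadwaj et al. Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition. NeurIPS 2023.
5. Z. Song, D. Woodruff, P. Zhong. Relative error tensor low rank approximation. SODA 2019.
6. H. Cai, K. Hamm, L. Huang, D. Needell. Mode-wise tensor decompositions: multi-dimensional generalizations of CUR decompositions. *JMLR* 22 (2021).
7. N. Alger, P. Chen, O. Ghattas. Tensor train construction from tensor actions, with application to compression of large high order derivative tensors. arXiv:2002.06244.
8. C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
9. Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
10. M. Sørensen, L. De Lathauwer. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. *SIAM J. Matrix Anal. Appl.* 40 (2019).
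11. C. Haselby, S. Karnik, M. Iwen. Tensor sandwich: tensor completion for low CP-rank tensors via adaptive random sampling. arXiv:2307.01297.
12. N. Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290.
13. M. Rudelson, R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54 (2007).
14. N. Nguyen, P. Drineas, T. Tran. Tensor sparsification via a bound on the spectral norm of random tensors. arXiv:1005.4732.
15. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
16. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR* 17 (2016). T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT 2019.
17. A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS 2018.
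18. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68 (2022).
19. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19 (1999).
20. H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133 (1968). For patterns with zeros, see P. Goldberg, M. Jerrum, *Machine Learning* 18 (1995).
21. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
23. C. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60 (2013).
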